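# Minimal-Order Output Feedback for Self-Adjoint Parabolic PDEs with One Collocated Input and Output: An Exact Test and, for Separated Spectra, a Weyl Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many states a linear time-invariant controller needs in order to give a prescribed decay rate α to a self-adjoint parabolic PDE with one actuator and one collocated sensor. For plants with simple, controllable modes, we prove a necessary and sufficient condition at every controller order. It concerns the inertia of a Hankel matrix which depends on a choice of interpolation points, and it yields the controller without discretization. We then assume that the eigenvalues obey the $n$-dimensional Weyl law with a power remainder, that their gaps are at worst polynomially small, and that the modal coefficients are subexponential. Under these assumptions the minimal order is $(\kappa_n+o(1))N(\alpha)$ as $\alpha\to\infty$, where $N(\alpha)$ counts the modes slower than α and $\kappa_n$ depends only on $n$. We find $\kappa_1\approx2.370$, $\kappa_2\approx2.338$ and $\kappa_3\approx2.354$. In these three dimensions, the reciprocal of a Padé approximant of the plant is asymptotically minimal. We verify the assumptions for one-dimensional equations with smooth variable coefficients and for the heat equation on almost every box.

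## I. Introduction

A parabolic PDE has infinitely many states, while a controller built from integrators has finitely many. Consider

$$w_t=a(x)w_{xx}+b(x)w_x+c(x)w,\qquad w(0,t)=0,\quad w_x(1,t)=u(t),\tag{1}$$

on $[0,1]$, with smooth coefficients, $a>0$ and output $v(t)=w(1,t)$. Gahlawat and Peet [1] treat the two extremes of output feedback for this system. They analyze static gains by Sturm–Liouville theory, and they use sum-of-squares programming to construct infinite-dimensional observers which perform much better. Their comparison raises the question of how much of the observer is needed. They also note that designs based on discretization give no a priori value for the required order.

Finite-dimensional compensators for parabolic PDEs have a long history [2], and there are now many constructive designs [3]–[6]. These give sufficient conditions. In the other direction, parity interlacing [7] shows that moving $N$ modes of (1) takes at least $N-1$ states. To close the gap, one must minimize the spectral abscissa globally over controllers of fixed order. This nonconvex problem is delicate even for small ODEs [8], [9].

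The goal of this paper is to determine the minimal order for (1) and for its counterparts in several space dimensions. Section V gives an exact test at every order, for self-adjoint plants with simple, controllable modes and one collocated input and output. Section VI introduces a family of linear programs with value $\kappa_n$ and solves it for $n\le3$. Under regularity assumptions on the spectrum and modal coefficients, Sections VII and VIII show that $\kappa_n$ states per slow mode are asymptotically sufficient and necessary. Section IX verifies these assumptions for (1) and for separable equations on boxes, and Section X discusses related work.

## II. Notation

We write $\mathcal P_k$ for the complex polynomials of degree at most $k$, and $\bar p(z)=\overline{p(\bar z)}$. The unit mass at $z$ is $\delta_z$, and $\|\omega\|$ is the mass of a positive measure ω. Square roots are principal. Unspecified positive constants are denoted by $c$ and $C$.

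## III. Problem Statement

We consider plants in the modal form

$$\dot w_j=-\lambda_jw_j+\gamma_ju,\qquad v=\mathcal Cw:=\sum_{j\ge1}\gamma_jw_j,\qquad w\in\ell_2.\tag{2}$$

Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $N(\alpha)=\#\{j:\lambda_j\le\alpha\}$. The following assumption is in force throughout.

**Assumption 1.** We have $\lambda_1<\lambda_2<\cdots\to\infty$, the $\gamma_j$ are real and nonzero, and $\sum\gamma_j^2/(1+|\lambda_j|)<\infty$.

A controller of order $k$ is a real system

$$\dot\xi=A_c\xi+B_cv,\qquad u=C_c\xi+D_cv,\qquad\xi\in\mathbb R^k.\tag{3}$$

It *achieves rate α* if the closed-loop semigroup has norm $O(e^{-\alpha't})$ for some $\alpha'>\alpha$. We seek the least order $k(\alpha)$ of such a controller. Adding a reaction term $\lambda w$ to the plant has the same effect as replacing α by $\alpha+\lambda$. Thus large α also describes the stabilization of very unstable plants.

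The asymptotic results require a second assumption.

**Assumption 2.** For an integer $n\ge1$ and constants $C_0,m_0>0$, $\eta\in(0,\frac12]$,

$$N(\lambda)=C_0\lambda^{n/2}\big(1+O(\lambda^{-\eta})\big),\qquad\lambda_{j+1}-\lambda_j\ge cj^{-m_0},\qquad\log|\gamma_j|=o(j).$$

### A. Existence and Uniqueness

Let $V=\{w:\sum(1+|\lambda_j|)|w_j|^2<\infty\}$. Assumption 1 gives $|\mathcal Cw|^2\le\epsilon\|w\|_V^2+C_\epsilon\|w\|^2$ for every $\epsilon>0$. Hence the form

$$\sum_j\lambda_jw_j\overline{w'_j}-(C_c\xi+D_c\mathcal Cw)\overline{\mathcal Cw'}-\xi'^*(A_c\xi+B_c\mathcal Cw)\tag{4}$$

is closed and sectorial on $V\times\mathbb C^k$. Its operator $\mathcal L$ has compact resolvent, and the closed loop is the analytic semigroup $e^{-t\mathcal L}$ [11]. Rate α is therefore achieved exactly when all eigenvalues of $\mathcal L$ have real part greater than α. This property is open in the controller matrices, by uniform sectoriality and continuity of the resolvent.

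Let $K$ be the transfer function of (3), and put

$$X(z)=\det(zI+A_c),\qquad Y(z)=X(z)K(-z),\qquad M(z)=\sum_j\frac{\gamma_j^2}{\lambda_j-z}.$$

Every real pair with $X$ monic of degree $k$ and $\deg Y\le k$ arises in this way. An eigenvector of $\mathcal L$ satisfies $(\lambda_j-z)w_j=\gamma_ju$. Eliminating $w$ shows that

- $z\notin\{\lambda_j\}$ is an eigenvalue if and only if $X(z)=Y(z)M(z)$;
- $\lambda_j$ is an eigenvalue if and only if $Y(\lambda_j)=0$.

## IV. A Framework for Fixed-Order Control

A static gain cannot change the Rayleigh quotient of a state with $\mathcal Cw=0$. This is the source of the limitation on static feedback in [1]. We will show that each controller state adds one further constraint, of the form $\mathcal C(\Lambda-z)^{-1}w=0$, and that $z$ must lie in the target half-plane.

Fix $\alpha\notin\{\lambda_j\}$ and write $N=N(\alpha)$. A *test polynomial* is a monic complex polynomial whose zeros lie in $\{\operatorname{Re}z\ge\alpha\}\setminus\{\lambda_j\}$. For a test polynomial $p$ of degree $k$, define

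$$W_p=\Big\{w\in V:\ \sum_j\gamma_jw_j\frac{q(\lambda_j)}{p(\lambda_j)}=0\ \text{ for all }q\in\mathcal P_k\Big\},$$

$$\Pi(z)=(z-\alpha)p(z)\bar p(z),\qquad H_p=\Big[\sum_j\frac{\gamma_j^2\lambda_j^{l+l'}}{\Pi(\lambda_j)}\Big]_{l,l'=0}^{k}.$$

Note that $W_{pp_1}\subset W_p$ for any test polynomial $p_1$.

Necessity will rest on Pontryagin's theorem [12], which we use in the following form. Let $J$ be a bounded, invertible, self-adjoint operator whose negative spectral subspace has finite dimension $d$, and put $[x,y]=\langle Jx,y\rangle$. Then every bounded operator which is symmetric for $[\cdot,\cdot]$ has a $d$-dimensional invariant subspace on which $[x,x]\le0$.

## V. An Exact Test for Fixed-Order Stabilization

**Theorem 1.** Suppose Assumption 1 holds, $\alpha\notin\{\lambda_j\}$ and $k\ge0$. For a test polynomial $p$ of degree $k$, the following are equivalent:

(a) $\sum_j(\lambda_j-\alpha)|w_j|^2>0$ for all nonzero $w\in W_p$;

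(b) $H_p$ has exactly $N(\alpha)$ negative eigenvalues.

We then say that $p$ *passes*. A controller of order $k$ achieving rate α exists if and only if some test polynomial of degree $k$ passes.

If $p$ passes, let $Y$ have coefficient vector $H_p^{-1}(0,\dots,0,1)^T$. Then there is a real monic $X$ of degree $k$ such that $X-YM$ vanishes at the zeros of Π, with multiplicity. For the controller $(X,Y)$, the eigenvalues of $\mathcal L$ are the zeros of Π together with real numbers greater than α.

*Proof.* **Equivalence of (a) and (b).** Let $\pi_j=\gamma_j^2/|\Pi(\lambda_j)|$. On $E=\{f:\sum\pi_j|f_j|^2<\infty\}$, define

$$\{f,f'\}=\sum_j\gamma_j^2f_j\overline{f'_j}/\Pi(\lambda_j).$$

Evaluation at the $\lambda_j$ embeds $\mathcal P_k$ in $E$, with Gram matrix $H_p$. Under the substitution $w_j=\gamma_jf_j/((\lambda_j-\alpha)\bar p(\lambda_j))$, condition (a) says that this form is positive definite on the orthogonal complement $\mathcal P_k^\perp$.

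The space $E$ has a negative definite subspace of dimension $N$. It has no nonpositive subspace of dimension $N+1$, since such a subspace would contain a nonzero $f$ with $f_1=\dots=f_N=0$.

If (b) holds, a nonzero $f\in\mathcal P_k^\perp$ with $\{f,f\}\le0$ would produce such a subspace. Hence (a) holds. Conversely, (a) gives $\mathcal P_k\cap\mathcal P_k^\perp=0$, so $H_p$ is invertible and $E=\mathcal P_k\oplus\mathcal P_k^\perp$. All $N$ negative squares then belong to $\mathcal P_k$, which is (b).

**Sufficiency.** By definition, $\sum_j\gamma_j^2Y(\lambda_j)q(\lambda_j)/\Pi(\lambda_j)$ equals the coefficient of $z^k$ in $q$, for each $q\in\mathcal P_k$. Set

$$F(z)=\sum_j\frac{\gamma_j^2Y(\lambda_j)}{\Pi(\lambda_j)(\lambda_j-z)},\qquad X=YM-\Pi F.$$

Then

$$X(z)=\sum_j\frac{\gamma_j^2}{\Pi(\lambda_j)}\left[Y(\lambda_j)\frac{\Pi(\lambda_j)-\Pi(z)}{\lambda_j-z}-\Pi(\lambda_j)\frac{Y(\lambda_j)-Y(z)}{\lambda_j-z}\right].$$

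The bracket is a polynomial of degree at most $2k$ in each variable, so the sum converges coefficientwise. Its second term has degree less than $k$ in $z$. For $l\ge k$, the coefficient of $z^l$ in its first term is $Y(\lambda_j)$ times a monic polynomial in $\lambda_j$ of degree $2k-l$. Hence $X$ is monic of degree $k$.

Let $z_0$ be an eigenvalue with $\Pi(z_0)\ne0$. There is a nonzero $f\in E$ with

$$(\lambda_j-z_0)f_j=Y(\lambda_j)\ \text{ for all }j,\qquad\{f,1\}=0.$$

Indeed, if $z_0\notin\{\lambda_j\}$, the last equation is $F(z_0)=0$. If $z_0=\lambda_i$, then $Y(\lambda_i)=0$ and we may choose $f_i$ to satisfy it.

Dividing any element of $\mathcal P_k$ by $z-z_0$ now shows that $f\in\mathcal P_k^\perp$. Therefore $\{f,f\}>0$, and

$$0=\{f,Y\}=\sum_j\frac{\gamma_j^2|f_j|^2}{|p(\lambda_j)|^2}+(\alpha-\bar z_0)\{f,f\}.$$

Thus $z_0$ is real and greater than α.

Condition (b) persists when α and the zeros of $p$ are shifted right by a small amount. The controller for the shifted data achieves rate α.

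**Necessity.** Suppose (3) achieves rate α. After a small perturbation, the realization is minimal. After a further change of $D_c$, avoiding a countable set, no $\lambda_j$ is a zero of $Y$.

The minimal realizations $(A_c,B_c,C_c)$ and $(A_c^T,C_c^T,B_c^T)$ have the same transfer function. They are therefore related by a unique similarity $T$, which is symmetric by uniqueness and satisfies $TA_c=A_c^TT$ and $TB_c=C_c^T$. Let $J=\operatorname{diag}(I,T)$. By (4), $\mathcal L$ is symmetric for $[\cdot,\cdot]$. So are its resolvent at real points and its semigroup.

Let $d\le k$ be the number of negative eigenvalues of $T$. Pontryagin's theorem, applied to the resolvent, gives a nonpositive $\mathcal L$-invariant subspace $\mathcal N$ of dimension $d$. Its $[\cdot,\cdot]$-orthogonal complement $\mathcal M$ is invariant under the semigroup. It is also nonnegative, since otherwise there would be a nonpositive subspace of dimension $d+1$.

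Let $\bar p$ be the characteristic polynomial of $\mathcal L|_{\mathcal N}$. Then $p$ is a test polynomial of degree $d$, and the range of $p(\mathcal L)$ lies in $\mathcal M$.

Take a nonzero, finitely supported $w\in W_p$, and let $f=p(\Lambda)^{-1}w$. For $l\le d$ we have $\mathcal C\Lambda^lf=0$, and so $\mathcal L(\Lambda^lf,0)=(\Lambda^{l+1}f,0)$. Consequently,

$$\mathbf w:=(w,0)=p(\mathcal L)(f,0)\in\mathcal M,\qquad\mathcal L\mathbf w=(\Lambda w,0).$$

Put $\theta(t)=[e^{-t\mathcal L}\mathbf w,\mathbf w]/\|w\|^2$. The Cauchy–Schwarz inequality on $\mathcal M$ gives $\theta(t)^2\le\theta(2t)$. Iterating as in [13], we obtain

$$\theta(t)^{2^l}\le\theta(2^lt)\le Ce^{-\alpha'2^lt}.$$

Letting $l\to\infty$ gives $\theta(t)\le e^{-\alpha't}$. Since $\theta(0)=1$, differentiation at zero yields $\sum\lambda_j|w_j|^2\ge\alpha'\|w\|^2$.

Finitely supported vectors are dense in $W_p$, because $W_p$ is closed and has finite codimension in $V$. Hence (a) holds. Multiplying $p$ by $(z-\alpha)^{k-d}$ completes the proof. ∎

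For $p=(z-\alpha)^k$, the fraction $X/Y$ is the $[k/k]$ Padé approximant of $M$ at α. We call the resulting controller the *Padé controller*. When this $p$ passes, the closed-loop spectral abscissa is exactly $-\alpha$.

The next lemma turns the test into two comparisons of magnitudes.

**Lemma 1.** Let $p$ be a test polynomial of degree $k$.

(i) Suppose $Q\in\mathcal P_k$ has simple zeros at $\lambda_1,\dots,\lambda_N$ and

$$\sum_{i\le N<j}\frac{\pi_j}{\pi_i}\left|\frac{Q(\lambda_j)}{Q'(\lambda_i)(\lambda_j-\lambda_i)}\right|^2<1.\tag{5}$$

Then $p$ passes.

(ii) Suppose $p$ passes. Let $U$ be a polynomial, let $I$ be a finite set of at least $k+\deg U+2$ indices, and let $R(z)=\prod_{j\in I}(z-\lambda_j)$. Then

$$\sum_{j\in I}\frac{\lambda_j-\alpha}{\gamma_j^2}\left|\frac{p(\lambda_j)U(\lambda_j)}{R'(\lambda_j)}\right|^2\ge0.\tag{6}$$

*Proof.* By Cauchy–Schwarz, (5) makes $\{\cdot,\cdot\}$ negative definite on the span of the $N$ polynomials $Q(z)/(z-\lambda_i)$. This gives (b).

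For (ii), recall that $\sum_{j\in I}q(\lambda_j)/R'(\lambda_j)=0$ whenever $\deg q\le|I|-2$. Hence the vector with entries $\gamma_j^{-1}(pU/R')(\lambda_j)$ on $I$, and zero elsewhere, belongs to $W_p$. Now apply (a). ∎

## VI. The Limiting Linear Programs

From now on we divide the spectral variable by α. Under Assumption 2, the *nodes* $x_j=\lambda_j/\alpha$, each given mass $1/N$, converge to the measure σ on $[0,\infty)$ with $\sigma[0,x]=x^{n/2}$. The boundary of the target half-plane becomes the line $\ell=\{\operatorname{Re}z=1\}$.

For $B>1$, the Green function of $\mathbb C\setminus[B,\infty)$ is

$$G_B(z,z')=\log\left|\frac{\sqrt{B-z}+\overline{\sqrt{B-z'}}}{\sqrt{B-z}-\sqrt{B-z'}}\right|,$$

extended by zero on $[B,\infty)$. Given a finite positive measure ω on ℓ, set

$$S_B(z)=\int_0^BG_B(z,y)\,d\sigma(y),\qquad g(z)=\int G_B(z,z')\,d\omega(z')-S_B(z).$$

Call $(\omega,B)$ *admissible* if $g\ge0$ on $[0,B]$, and define

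$$\kappa_n=\inf\{\|\omega\|:(\omega,B)\text{ is admissible for some }B>1\}.\tag{7}$$

For fixed $B$, this is a linear program over measures. We always take ω symmetric under conjugation, which does not affect $g$ on the real axis.

Differentiation in $B$ shows that $G_B(x,z)=\int_x^B(u-x)^{-1/2}\operatorname{Re}(u-z)^{-1/2}\,du$ for real $x<B$. Thus, on $[0,B]$,

$$g(x)=\int_x^B\frac{\Psi(u)}{\sqrt{u-x}}\,du,\qquad\Psi(u)=\int\operatorname{Re}\frac{1}{\sqrt{u-z}}\,d\omega(z)-A_nu^{(n-1)/2},\tag{8}$$

where $A_n=\int_0^1(1-y)^{-1/2}d\sigma(y)$. The function Ψ is independent of $B$ and real analytic on $(1,\infty)$. For fixed $B$ and $x\in[0,B]$, we also obtain

$$S_B(x)\le C\sqrt{B-x},\qquad G_B(x,1)\ge c\sqrt{B-x},\qquad G_B(x,z)\le2\sqrt{\frac{B-x}{|\operatorname{Im}z|}}.\tag{9}$$

In particular, $\kappa_n$ is finite.

### A. Measures Concentrated at One Point

Write $\beta=\sqrt{1-1/B}$ and $\zeta=\sqrt{1-x/B}$. For $0\le x<1$,

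$$G_B(x,1)=2\operatorname{artanh}\frac\beta\zeta,\qquad S_B(x)=2A_nB^{n/2}s_n(\zeta),$$

where $s_n(\zeta)=\int_0^\zeta(1-\zeta^2+v^2)^{(n-1)/2}dv$.

Take $\omega=\kappa\delta_1$ with $\kappa=A_nB^{n/2}\beta$. Then Ψ is positive on $(1,B)$ and negative on $(B,\infty)$. The pair is therefore admissible exactly when

$$\beta\operatorname{artanh}(\beta/\zeta)\ge s_n(\zeta)\quad\text{for all }\zeta\in(\beta,1].\tag{10}$$

This condition is monotone in $B$. Let $B_n$ be the least $B$ which satisfies it, and let $\bar\kappa_n$ be the corresponding κ. By minimality, $g$ vanishes at some $x_n^*\in[0,1)$.

Condition (10) can be decided by a single evaluation. For $n=1$, the worst case is $\zeta=1$. In general, with $\vartheta=G_B(x,1)$, differentiation gives

$$xg'(x)-\frac n2g(x)=\frac\kappa2\left(\frac{\sinh\vartheta}{B-1}-n\vartheta\right),\qquad0<x<1.$$

Both ϑ and $(\sinh\vartheta)/\vartheta$ increase with $x$. Hence a point where $(\sinh\vartheta)/\vartheta=n(B-1)$ minimizes $x^{-n/2}g(x)$ on $(0,1)$. Solving the resulting scalar equations gives Table I.

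**Table I.** Rounded values for the one-point measures.

| $n$ | $A_n$ | $s_n(\zeta)$ | $B_n$ | $x_n^*$ | $\bar\kappa_n$ |
|---|---|---|---|---|---|
| 1 | $\pi/2$ | $\zeta$ | 3.2767 | 0 | 2.370 |
| 2 | $2$ | $\frac12[\zeta+(1-\zeta^2)\operatorname{artanh}\zeta]$ | 1.7714 | 0.134 | 2.338 |
| 3 | $3\pi/4$ | $\zeta-\frac23\zeta^3$ | 1.4651 | 0.267 | 2.354 |

### B. Solution in Dimensions One, Two and Three

**Theorem 2.** For $n=1,2,3$, we have $\kappa_n=\bar\kappa_n$.

*Proof.* Clearly $\kappa_n\le\bar\kappa_n$. For the converse, fix $x\in[0,1)$ and put $r=\beta/\zeta$. For $z\in\ell$, let $\rho=|B-z|/(B-x)$, which ranges over $[r^2,\infty)$. Then

$$\tanh^2G_B(x,z)=\frac{2(\rho+r^2)}{(1+\rho)^2}.$$

The maximum of $G_B(x,\cdot)$ on ℓ is therefore

$$\Gamma(r)=\begin{cases}\operatorname{artanh}\big((2-2r^2)^{-1/2}\big),&r^2\le1/3,\\ 2\operatorname{artanh}r=G_B(x,1),&r^2\ge1/3.\end{cases}$$

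It follows that every admissible pair satisfies

$$\|\omega\|\ge\frac{S_B(x)}{\Gamma(r)}=\frac{2A_ns_n(\zeta)}{f_\zeta(\beta)},\qquad f_\zeta(\beta):=(1-\beta^2)^{n/2}\,\Gamma(\beta/\zeta).\tag{11}$$

By (8) and the sign pattern of Ψ for $\bar\kappa_n\delta_1$, the quantity $\bar\kappa_nG_B(x_n^*,1)-S_B(x_n^*)$ is largest at $B=B_n$, where it is zero. Thus (11) at $x=x_n^*$ gives $\|\omega\|\ge\bar\kappa_n$ whenever $r^2\ge1/3$, that is, whenever $B\ge(3-x_n^*)/2$. Since $x_3^*>1/4$, it remains to treat $\beta^2\le1/3$ for $n=1,2$, and $\beta^2\le3/11$ for $n=3$.

Now hold ζ fixed. For $r^2\le1/3$,

$$(1-r^2)\frac{d\log f_\zeta}{d(r^2)}=\frac{\sinh2\Gamma}{4\Gamma}-\frac{n\zeta^2}{2}\,\frac{1-r^2}{1-\zeta^2r^2},$$

which increases with $r$. For $r^2\ge1/3$,

$$\beta\frac{d\log f_\zeta}{d\beta}=\frac{\sinh\Gamma}{\Gamma}-\frac{n\beta^2}{1-\beta^2},$$

which is positive when $\beta^2\le1/(n+1)$. Hence, on each interval in Table II, $f_\zeta$ is largest at an endpoint. The intervals cover the remaining ranges, and every endpoint value of (11) exceeds $\bar\kappa_n$. ∎

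**Table II.** Endpoint values of the bound (11), rounded down.

| $n$ | $\zeta^2$ | Interval for $\beta^2$ | Left | Right |
|---|---|---|---|---|
| 1 | 1 | $[0,1/3]$ | 3.56 | 2.92 |
| 2 | 9/10 | $[0,1/3]$ | 2.56 | 2.39 |
| 3 | 2/3 | $[0,1/5]$ | 2.42 | 2.41 |
| 3 | 9/11 | $[1/5,3/11]$ | 2.38 | 2.37 |

## VII. Controller Synthesis

We now construct controllers from admissible pairs. Two technical results are deferred to the Appendix. Lemma 3 expresses $g$ as a logarithmic potential, and Lemma 4 approximates such potentials using the nodes. Limits are taken as $\alpha\to\infty$ with $\alpha\notin\{\lambda_j\}$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$. For all sufficiently large $\alpha\notin\{\lambda_j\}$ and every $k\ge(\kappa_n+\epsilon)N(\alpha)$, some test polynomial of degree $k$ passes. If $n\le3$, the polynomial which defines the Padé controller passes.

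*Proof.* Choose an admissible pair with $\|\omega\|<\kappa_n+\epsilon/3$. If $n\le3$, choose $(\kappa_n\delta_1,B_n)$. Add $(\epsilon/3)\delta_1$ to ω and discard the part of ω outside a large disc. By (9), the new pair is admissible, and $g\ge g_0>0$ on $[0,1]$. Let μ be its measure from Lemma 3.

Let $Q$ have a simple zero at each node $x_j\le B$. Give it further zeros in $(B,\infty)$, so that its zeros, each with mass $1/N$, converge weakly to μ. Then $\deg Q=(\|\omega\|+o(1))N$. Choose a monic $p$ of the same degree whose zeros lie on ℓ and converge in the same sense to ω. If $n\le3$, put all of them at 1. Scale $Q$ so that $Q(-1)=p(-1)$.

We use the principle of descent [14]. It states that if positive measures $\nu_l$ converge weakly to ν on a compact set, and $z_l\to z$, then

$$\limsup\int\log|z_l-z'|\,d\nu_l(z')\le\int\log|z-z'|\,d\nu(z').$$

In the coordinate $1/(z+1)$, all our measures lie in a fixed compact set. In that coordinate, $N^{-1}\log|Q/p|$ is the difference of the potentials of the two zero distributions. By Lemma 3, the difference of the limiting potentials is $g-g(-1)$, with $g(\infty)=0$.

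On $[B,\infty]$, the potential of $p$ converges uniformly. Applying descent to $Q$ gives

$$\sup_{x\ge B}\frac1N\log\left|\frac{Q(x)}{p(x)}\right|\le-g(-1)+o(1).$$

At the nodes $x_i$ with $i\le N$, we apply descent to $p$ and Lemma 4 to the zeros of $Q$ up to $B$. The potential of the remaining zeros converges uniformly there. This gives

$$\min_{i\le N}\frac1N\log\left|\frac{Q'(x_i)}{p(x_i)}\right|\ge g_0-g(-1)-o(1).$$

Only nodes with $x_j>B$ contribute to (5). For these, $x_j-x_i\ge B-1$, and $\sum\gamma_j^2/(\lambda_j-\alpha)$ is bounded. Moreover, $\sum_{i\le N}(\alpha-\lambda_i)/\gamma_i^2\le e^{o(N)}$. The sum in (5) is thus at most $e^{-2g_0N+o(N)}$, so $p$ passes for large α.

Higher degrees follow from $W_{pp_1}\subset W_p$. ∎

## VIII. Necessity of the Order

The lower bound must cover every possible distribution of closed-loop poles. We first associate an obstruction with each measure of insufficient mass. Given $x^*\in[0,1)$, write

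$$D_\nu(x)=\int\log\left|\frac{x-z}{x^*-z}\right|d\nu(z).$$

**Lemma 2.** Let ω be a positive measure on ℓ with $\|\omega\|<\kappa_n$. Then there exist $t>0$, $x^*\in[0,1)$ and a finite measure $0\le\mu\le\sigma$ such that $\mu=\sigma$ on $[0,1]$, the density of μ is $O(1/y)$ at infinity, and

$$D_\mu(x)\ge D_\omega(x)+t\log\frac{x-1}{1-x^*}\qquad\text{for all }x>1.\tag{12}$$

*Proof.* **The case $n\ge2$.** Let $t$ be the infimum of those $t'\ge0$ for which $(\omega+t'\delta_1,B)$ is admissible for some $B$. By (7) and (9), $0<t<\infty$.

For an admissible pair, (8) forces $\Psi(B)\ge0$. Increasing $B$ to the next zero of Ψ preserves admissibility. For $u>1$,

$$\frac{t'}{\sqrt{u-1}}\le\Psi(u)+A_nu^{(n-1)/2}\le\frac{\|\omega\|+t'}{\sqrt{u-1}}.$$

Hence this zero exists and stays in a compact subset of $(1,\infty)$ as $t'\downarrow t$. Passing to a limit gives an admissible pair $(\omega+t\delta_1,B)$ with $\Psi(B)=0$. Let $g$ be its function and μ its measure from Lemma 3.

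We claim that $g$ vanishes at some $x^*\in[0,1)$. Suppose it does not. By analyticity, Ψ has a strict sign on some interval $[B-\epsilon,B)\subset(1,\infty)$. This sign is positive because $g\ge0$. By Lemma 3, $g$ is nonincreasing on $(1,B]$, and $g(1)=+\infty$. Thus $g>0$ on $[0,B)$. By lower semicontinuity, $g\ge c$ on $[0,B-\epsilon]$.

Now replace $B$ by a slightly smaller $B'$. By (8), the new function is at least $c'\sqrt{B'-x}$ on $[0,B']$, with $c'>0$. By (9), $\omega+t\delta_1$ remains admissible after multiplication by some factor less than one. Restoring the original ω preserves admissibility and contradicts the minimality of $t$. This proves the claim.

The inequality $g(x)-g(x^*)\ge0$ is (12), by (14). The other properties of μ follow from Lemma 3.

**The case $n=1$.** Take $g$ and μ from the pair $(\kappa_1\delta_1,B)$ with $B=B_1>2$. Put $x^*=0$ and $t=\kappa_1-\|\omega\|$. By (15), the density of μ beyond $B$ is

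$$\frac1{2\sqrt y}-\frac{\sqrt{y-B}}{2(y-1)}.$$

This is at most the density of σ and is $O(y^{-3/2})$.

By (14), $D_\mu(x)=g(x)+\kappa_1\log|x-1|$. On $[0,B]$ this equals

$$\pi\sqrt{B-1}\,\log\big(\sqrt{B-x}+\sqrt{B-1}\big)-\pi\sqrt{B-x},$$

which increases from zero. Together with $g\ge0$, this gives $D_\mu(x)\ge\kappa_1\log^+(x-1)$ for $x>1$. Finally, $|x-z|/|z|\le\max(1,x-1)$ for $z\in\ell$, and (12) follows. ∎

We can now prove the main result.

**Theorem 4.** Under Assumptions 1 and 2,

$$\lim_{\alpha\to\infty}\frac{k(\alpha)}{N(\alpha)}=\kappa_n.$$

For $n=1,2,3$, the limit is the number $\bar\kappa_n$ of Table I.

*Proof.* Since $k(\cdot)$ is monotone and $N(\alpha\pm1)\sim N(\alpha)$, we may assume $\alpha\notin\{\lambda_j\}$. Theorems 1 and 3 give the upper bound.

Suppose that $k(\alpha)/N\to\kappa<\kappa_n$ along a sequence. By Theorem 1, there are passing polynomials $p$ of degree $k(\alpha)$. Their scaled zeros lie in $\operatorname{Re}z\ge1$.

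**Step 1: a limiting measure on ℓ.** Along a subsequence, these zeros, each with mass $1/N$, converge vaguely to a measure of mass at most κ. Sweep this measure onto ℓ with the Poisson kernel of the half-plane, symmetrize it, and call the result ω. Let $t$, $x^*$ and μ be given by Lemma 2. Choose a node $x_i<1$ with $x_i\to x^*$.

For $x<1$, the function $z\mapsto\log|(x-z)/(x^*-z)|$ is harmonic on the half-plane and vanishes at infinity. Hence $N^{-1}\log|p(x)/p(x_i)|\to D_\omega(x)$, locally uniformly on $x<1$.

For $x>1$, we have $|p(x)|\le|p(2-x)|$ and $D_\omega(2-x)=D_\omega(x)$. Therefore

$$\frac1N\log\left|\frac{p(x)}{p(x_i)}\right|\le D_\omega(x)+o(1),\tag{13}$$

locally uniformly on $x>1$. The location of the zeros also gives $|p(x)|\le|p(x_i)|$ for $1\le x\le2-x_i$.

**Step 2: choice of nodes.** Fix $\epsilon\in(0,1-x^*)$ so small that

$$t\log\frac{\epsilon}{1-x^*}-\min_{[1,2]}D_\mu\le-1.$$

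For large $L$, define

$$\tilde\mu=\mu|_{[0,L]}+(\kappa+t+1)\,\frac{2\,dy}{y\log L}\Big|_{[\sqrt L,L]}.$$

Then $\tilde\mu\le\sigma$ and $\|\tilde\mu\|\ge\kappa+t+1$.

Removing the mass beyond $L$ can only increase $D_\mu$ on $[1,L]$. The added measure contributes at least $-C/\log L$, because $\int_0^2\big|\log|1-v|\big|\,dv/v<\infty$. Thus $D_{\tilde\mu}\ge D_\mu-C/\log L$ on $[1,L]$. Fix $L$ so large that

$$C/\log L<\min\{1,\ t\log(1+\epsilon)\}.$$

By Lemma 4, choose index sets $I\ni i$ which represent $\tilde\mu$. Put

$$R(x)=\prod_{j\in I}(x-x_j),\qquad U(x)=(x-1-\epsilon)^{\lfloor tN\rfloor}.$$

For large α, we have $|I|\ge k(\alpha)+\deg U+2$, so (6) applies.

**Step 3: the contradiction.** For $j\in I$ with $x_j>1$, let

$$\Phi_j=\frac1N\log\left|\frac{(pU/R')(x_j)}{(pU/R')(x_i)}\right|.$$

If $x_j\le1+\epsilon$, then $|p(x_j)|\le|p(x_i)|$. Lemma 4 and the choice of ε give

$$\Phi_j\le-1+C/\log L+o(1).$$

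If $x_j\ge1+\epsilon$, then Lemma 4, (13) and (12) give

$$\Phi_j\le D_\omega(x_j)+t\log\frac{x_j-1}{1+\epsilon-x^*}-D_{\tilde\mu}(x_j)+o(1)\le-t\log(1+\epsilon)+\frac C{\log L}+o(1).$$

Thus $\Phi_j\le-c<0$ uniformly in $j$. There are $O(N)$ terms in (6), and $|\gamma_j|=e^{o(N)}$ uniformly on $I$. The negative term with index $i$ therefore outweighs the sum of all the positive terms. This contradicts (6). ∎

## IX. Examples

*Example 1: One dimension.* For (1), let $P(x)=\exp\int_1^x(b/a)$. With $u=0$, the differential operator is self-adjoint for the weight $P/a$. Expansion in its normalized eigenfunctions $\phi_j$ gives (2) with $\gamma_j=\phi_j(1)\ne0$.

The classical Sturm–Liouville asymptotics give

$$\sqrt{\lambda_j}=\frac{(j-\frac12)\pi}{L_a}+O(1/j),\qquad L_a=\int_0^1a^{-1/2}\,dx,$$

and $|\gamma_j|$ has a positive limit. Both assumptions therefore hold with $n=1$, and

$$k(\alpha)\sim\frac{\kappa_1}{\pi}L_a\sqrt\alpha,\qquad\frac{\kappa_1}\pi\approx0.754.$$

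For $w_t=w_{xx}+\lambda w$, the case $k=0$ of Theorem 1 recovers the static threshold $\lambda<\pi^2$ discussed in [1].

*Example 2: Boxes.* Consider $w_t=\sum_{l=1}^n\theta_l\mathcal A_lw$ on $(0,1)^n$, where $\theta_l>0$ and $\mathcal A_l$ is an operator of the form (1) in the $l$-th variable. Impose the homogeneous boundary conditions of (1), except on the Neumann face of the first variable. On that face, set $\theta_1\partial_1w=hu$, and let $v$ be the weighted inner product of $w$ with a real profile $h\in L_2$.

The eigenvalues are $\sum_l\theta_l\lambda^{(l)}_{m_l}$ for $m\in\mathbb N^n$. Each modal coefficient is $\phi^{(1)}_{m_1}(1)$ times an eigenfunction coefficient of $h$. Suppose the coefficients of $h$ are nonzero and bounded below in modulus by an inverse power of the index. The conditions on $\gamma_j$ then hold, with summability following from $h\in L_2$ and $\sum m_1^{-2}<\infty$. Counting lattice points gives the Weyl law with $\eta=1/2$.

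For $m\ne m'$, the difference of the two eigenvalues is a linear form in θ whose largest coefficient is bounded away from zero. Within a bounded set of θ, its modulus is less than $(|m|+|m'|)^{-2n-1}$ on a set of measure $O((|m|+|m'|)^{-2n-1})$. These measures are summable. By the Borel–Cantelli lemma, the spectrum is simple and has polynomial gaps for almost every θ. Theorem 4 therefore applies for almost every θ.

For the heat equation, $h\equiv1$ is allowed, since its coefficients are products of the numbers $\sqrt2/((m_l-\frac12)\pi)$. Thus, on almost every three-dimensional box with these boundary conditions, controlling the uniform flux through one face from the mean temperature of that face requires asymptotically $\kappa_3\approx2.354$ states per slow mode.

## X. Relation to Existing Results

### A. Finite-Dimensional Compensators

The designs in [2]–[6] establish that sufficiently large orders work, and [5] uses Padé models of the plant. Several of them cover plants outside our class. We know of no published matching lower bound for a parabolic PDE. The interlacing bound $k\ge N-1$ follows from the size of $H_p$ alone. Under our assumptions, Theorem 4 shows that it is asymptotically too small by a factor greater than two in dimensions one to three.

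### B. Root Optimization

Controllers with a multiple closed-loop pole are proved locally optimal for a mass–spring system in [8]. Root optimization under one affine constraint is solved globally in [9]. For single-delay equations, [10] shows that a root of maximal multiplicity is dominant. Theorem 1 gives a dominance criterion for our plants. Its necessity statement also shows that this interpolation construction reaches every achievable rate.

### C. Rational Approximation

The orthogonality relations in Section V are those of multipoint Padé approximation [15]. The constraint $\mu\le\sigma$ and the passage from nodes to potentials come from the theory of discrete orthogonal polynomials [16], [17], and were applied to rational Krylov methods in [18]. Here the poles are unknown and restricted to a half-plane, which is why Lemma 2 is needed. The number $\pi/\kappa_1=1.3254\ldots$ is twice the Laplace limit. It also occurs as a critical value for oscillatory orthogonal polynomials [19].

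## XI. Conclusion and Future Work

We have characterized fixed-order stabilizability for self-adjoint parabolic systems with one collocated input and output and simple, controllable modes. Under Assumption 2, the minimal order is asymptotically a multiple of the number of slow modes, with a factor that depends only on the dimension.

We have not verified the gap condition for general domains, and we make no complexity claim for the search over $p$ in Theorem 1. The results concern the nominal plant, and controllers with multiple closed-loop poles can be very sensitive to perturbations [8]. The minimal order under a robustness requirement, or with several inputs, remains to be determined.

## Appendix

The first lemma uses the method of moving planes [20].

**Lemma 3.** Let $(\omega,B)$ be admissible. There is a positive measure μ on $[0,\infty)$, with $\|\mu\|=\|\omega\|$ and $\mu=\sigma$ on $[0,B]$, such that for real $x,x'\ne1$,

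$$g(x)-g(x')=\int\log\left|\frac{x-z}{x'-z}\right|d(\mu-\omega)(z).\tag{14}$$

If ω has compact support, then $g(x)=\int\log|x-z|\,d(\mu-\omega)(z)$.

If $\Psi(B)=0$, the density of μ on $(B,\infty)$ is

$$m(y)=\frac{\sqrt{y-B}}\pi\int\operatorname{Re}\frac{1}{\sqrt{B-z}\,(y-z)}\,d(\sigma_B-\omega)(z),\tag{15}$$

where $\sigma_B=\sigma|_{[0,B]}$. If in addition $n\ge2$, then $g$ is nonincreasing on $(1,\infty)$, $\mu\le\sigma$, and $m(y)=O(1/y)$.

*Proof.* Off $[0,\infty)$, the function $g$ is superharmonic and bounded below. The minimum principle therefore gives $g\ge0$ on $\mathbb C$.

The harmonic measure of the slit $[B,\infty)$, seen from $z$, has density

$$h_z(y)=\frac1{\pi\sqrt{y-B}}\operatorname{Re}\frac{\sqrt{B-z}}{y-z},$$

and $G_B(x,z)=\int\log|x-y|\,h_z(y)\,dy-\log|x-z|$. Put

$$m(y)=\int h_z(y)\,d(\omega-\sigma_B)(z),\qquad\mu=\sigma_B+m(y)\,dy.$$

Integration in $z$ gives both potential formulas and $\|\mu\|=\|\omega\|$. Since harmonic measure is the normal derivative of the Green function,

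$$m(y)=\lim_{\tau\downarrow0}\frac{g(y+i\tau)}{\pi\tau}\ge0.\tag{16}$$

When $\Psi(B)=0$, formula (15) follows from

$$\frac{\sqrt{B-z}}{y-z}=\frac1{\sqrt{B-z}}-\frac{y-B}{\sqrt{B-z}\,(y-z)}.$$

Now let $n\ge2$. The density $\sigma'$, extended by zero to the negative axis, is nondecreasing. For $a>1$, consider

$$\psi(z)=g(z)-g(2a-\bar z)\quad\text{on }\{\operatorname{Re}z>a\}\setminus[B,\infty).$$

Its Riesz measure consists of the reflection of ω and, if $a<B$, the density $\sigma'(x)-\sigma'(2a-x)\ge0$ on $(a,B)$. Hence ψ is subharmonic.

It vanishes on $\operatorname{Re}z=a$ and has nonpositive boundary values on the slit. The formula for $G_B$ bounds it above by $C\log(2+|z|)$. The Phragmén–Lindelöf principle in the half-plane, applied to $\max(\psi,0)$, gives $\psi\le0$.

Thus $g(x+i\tau)$ is nonincreasing in $x>1$ for each τ. By (16), $m$ is nonincreasing. Since it is integrable, $m(y)=O(1/y)$.

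Finally, let $y\downarrow B$ in (15). The contribution of ω tends to zero, while the kernel acting on $\sigma_B$ is an approximate identity at $B$. Hence $m(y)\le m(B+)=\sigma'(B)\le\sigma'(y)$. ∎

The second lemma is a version of the standard discretization argument in [16], [17].

**Lemma 4.** Suppose Assumption 2 holds. Let $0\le\nu\le\sigma$ be supported in $[0,L]$, with $\nu=\sigma$ on $[0,1]$. There are sets $I\subset\{j:x_j\le L\}$, containing $1,\dots,N$, such that $N^{-1}\sum_{j\in I}\delta_{x_j}\to\nu$ weakly. For any such sets, $R(x)=\prod_{j\in I}(x-x_j)$ satisfies

$$\frac1N\log|R'(x_i)|=\int\log|x_i-y|\,d\nu(y)+o(1),$$

uniformly in $i\in I$.

*Proof.* Partition $(1,L]$ into cells. In each cell $\Delta$, select $\lfloor N\nu(\Delta)\rfloor$ nodes, or all of them if there are fewer. Since $\nu\le\sigma$, refining the partition sufficiently slowly gives the required sets.

If the kernel is replaced by $\log\max(|x-y|,\epsilon)$, uniform convergence follows from weak convergence and equicontinuity. This replacement changes the integral by $O(\sqrt\epsilon)$. It changes the sum by

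$$\int_0^\epsilon\frac{\#\{j\in I:0<|x_j-x_i|\le r\}}{N}\,\frac{dr}r.$$

By Assumption 2, the counting ratio is at most $C(\sqrt r+\alpha^{-\eta})$, and it vanishes for $r<\alpha^{-C}$. The error is therefore $O(\sqrt\epsilon+\alpha^{-\eta}\log\alpha)$. Let $\alpha\to\infty$ and then $\epsilon\to0$. ∎

## References

[1] A. Gahlawat and M. M. Peet, "A convex sum-of-squares approach to analysis, state feedback and output feedback control of parabolic PDEs," *IEEE Trans. Autom. Control*, vol. 62, 2017; arXiv:1507.05888.

[2] R. F. Curtain, "Finite-dimensional compensator design for parabolic distributed systems with point sensors and boundary input," *IEEE Trans. Autom. Control*, vol. 27, 1982.

[3] R. Katz and E. Fridman, "Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement," arXiv:2011.07256.

[4] H. Lhachemi and C. Prieur, "Finite-dimensional observer-based boundary stabilization of reaction-diffusion equations with either a Dirichlet or Neumann boundary measurement," arXiv:2108.10664.

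[5] M. Bajodek, H. Lhachemi and G. Valmorbida, "Design of low-dimensional controllers for high-dimensional systems," arXiv:2310.13477.

[6] "Reduced-order control of parabolic systems with unbounded input and output operators," arXiv:2612.43405.

[7] D. C. Youla, J. J. Bongiorno and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[8] D. Henrion and M. L. Overton, "Maximizing the closed loop asymptotic decay rate for the two-mass-spring control problem," arXiv:math/0603681.

[9] V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton, "Explicit solutions for root optimization of a polynomial family with one affine constraint," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] I. Boussaada, G. Mazanti and S.-I. Niculescu, "The generic multiplicity-induced-dominancy property from retarded to neutral delay-differential equations," arXiv:2107.11363.

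[11] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966, Chs. VI, VII and IX.

[12] L. S. Pontryagin, "Hermitian operators in spaces with indefinite metric," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 8, 1944.

[13] P. D. Lax, "Symmetrizable linear transformations," *Comm. Pure Appl. Math.*, vol. 7, 1954.

[14] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*, Springer, 1997.

[15] A. A. Gonchar and G. López Lagomasino, "On Markov's theorem for multipoint Padé approximants," *Math. USSR-Sb.*, vol. 34, 1978.

[16] E. A. Rakhmanov, "Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable," *Sb. Math.*, vol. 187, 1996.

[17] P. D. Dragnev and E. B. Saff, "Constrained energy problems with applications to orthogonal polynomials of a discrete variable," *J. Anal. Math.*, vol. 72, 1997.

[18] B. Beckermann, S. Güttel and R. Vandebril, "On the convergence of rational Ritz values," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

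[19] A. Deaño, "Large degree asymptotics of orthogonal polynomials with respect to an oscillatory weight on a bounded interval," arXiv:1402.2085.

[20] B. Gidas, W.-M. Ni and L. Nirenberg, "Symmetry and related properties via the maximum principle," *Comm. Math. Phys.*, vol. 68, 1979.
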